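# PERFECT CONFLICT GRAPHS AND A POLYNOMIAL CLASS OF NONLINEAR PACKING, COVERING AND PARTITIONING PROBLEMS

Claude

*Autonomous unpublished manuscript*

A posiform is a positive combination of products of 0-1 variables and their complements. We prove that if its signed incidence graph has no chordless cycle of odd sign and length at least 6, then its conflict graph is perfect, so that it can be maximized in polynomial time. Degrees and 4-cycles are unrestricted. Under the same parity condition, the algorithm extends to products with negative coefficients and to packing, covering and partitioning constraints, provided each of these that lies on a 4-cycle of odd sign contains at most one variable of any longer chordless cycle. The resulting class contains the strongly unimodular, balanced, polar and β-acyclic cases, as well as instances on which the usual linear relaxations are not exact.

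## 1 INTRODUCTION

This note concerns the nonlinear 0-1 problem Q:

$$\max\quad F(x)=\sum_{i=1}^n a_ix_i+\sum_{T\in\mathcal T}b_T\prod_{\ell\in T}\ell-\sum_{C\in\mathcal N}c_C\prod_{\ell\in C}\bar\ell \tag{1}$$

$$\text{s.t.}\quad \sum_{\ell\in C}\ell\le 1\ \ (C\in\mathcal C_1),\qquad \sum_{\ell\in C}\ell\ge 1\ \ (C\in\mathcal C_2),\qquad \sum_{\ell\in C}\ell=1\ \ (C\in\mathcal C_3), \tag{2}$$

$$x\in\{0,1\}^n .$$

A *literal* $\ell$ is a variable $x_i$ or its complement $\bar x_i=1-x_i$. Each $T$ and each $C$ is a nonempty set of literals on distinct variables, called a *row*. The data are integers, with $b_T,c_C>0$. The rows in $\mathcal T$ are *terms*, and all other rows are *clauses*. A term is *true* when all its literals equal 1, and a clause is true when at least one does.

Crama, Hammer and Ibaraki [9] solve Q when the objective is linear and the constraint matrix is a strongly unimodular 0-1 matrix. They reach nonlinear objectives through the standard linearization. Behind their work is a broader question: which patterns of products and signs make such problems easy? The known answers in terms of cycles are of two kinds. Either cycles are allowed and their signs are restricted, or signs are free and long chordless cycles are forbidden. We give one theorem that contains both kinds.

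Let $G$ be the bipartite graph joining each row to its variables. An edge is *negative* if the variable appears complemented in the row. A cycle is *odd* if

$$(\text{number of negative edges})+(\text{number of clauses})$$

on it is odd. In $G$ the word "odd" always refers to this count, which is unchanged when a variable is complemented throughout. A *hole* is a chordless cycle of length at least 4. A hole of $G$ is *long* if its length is at least 6. Let $G^-$ be obtained from $G$ by deleting the clauses that lie on no odd 4-cycle. Our hypotheses are:

**(A)** No long hole of $G$ is odd.

**(B)** No clause of $G^-$ contains two variables of a long hole of $G^-$.

**Theorem.** *Problem Q can be solved in polynomial time on instances satisfying* (A) *and* (B). *If every clause has at most two literals, and in particular for the unconstrained maximization of a posiform,* (A) *alone suffices.*

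We prove a somewhat more general statement, Proposition 7. We have not been able to remove (B) for arbitrary clauses. The algorithm uses the ellipsoid method, so it does not compete in speed with that of [9] on strongly unimodular instances.

Section 2 places the theorem among earlier results. Section 3 proves that the relevant conflict graphs are perfect. Section 4 gives two reductions that eliminate clauses, and Section 5 assembles the algorithm.

## 2 SURVEY OF PREVIOUS RESULTS

Suppose first that $G$ has no odd hole of any length. Then (A) holds, and (B) is vacuous. This covers the following classes.

(a) Linear problems with a balanced 0-1 matrix, treated by Berge [1] and by Fulkerson, Hoffman and Oppenheim [15]. Strongly unimodular matrices are balanced.

(b) Linear problems and weighted satisfiability with a balanced $0,\pm1$ matrix, treated by Conforti and Cornuéjols [7, 8].

(c) Polynomials whose standard linearization has a balanced matrix, studied by Buchheim, Crama and Rodríguez-Heck [5]. An odd hole of $G$ would give an unbalanced hole of that matrix. This class contains the unimodular functions of Hansen and Simeone [17].

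(d) Polar functions, that is, posiforms in which each term has only complemented or only uncomplemented variables; see Billionnet and Minoux [2].

Suppose next that $G$ has no long hole, with arbitrary signs. Again (A) and (B) hold. This is the *β-acyclic* case. It was solved by Brault-Baron, Capelli and Mengel [3] and by Del Pia and Di Gregorio [10], and compact linear formulations were given by Del Pia and Khajavirad [11, 12].

The methods for (a)–(d) require the 4-cycles to be even. The β-acyclic methods require a variable that can be eliminated. Our class needs neither. It does not contain the classes defined by a width parameter, such as bounded treewidth.

The *conflict graph* $\Gamma$ of a family of terms has the terms as vertices. Two terms are adjacent if they *conflict* on some variable, that is, contain opposite literals of it. Terms that contain the same literal *agree* on its variable. A set of terms can be made true simultaneously exactly when it is stable in $\Gamma$. This reduction to stable sets is due to Ebenegger, Hammer and de Werra [14]. Jebara [18] proposed looking for models in which such a graph is perfect, and Weller and Jebara [19] analysed the question for binary pairwise models.

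We use three known results. For conflict graphs, "odd" has its usual meaning of odd length.

**Proposition 1** [6] *A graph is perfect if neither it nor its complement has a chordless cycle of odd length at least 5.*

**Proposition 2** [16] *Let $\Gamma$ be perfect, and let $\mathrm{STAB}(\Gamma)$ be the convex hull of the incidence vectors of its stable sets. The separation problem for $\mathrm{STAB}(\Gamma)$ is solvable in polynomial time. Hence so is any rational linear program consisting of the condition $y\in\mathrm{STAB}(\Gamma)$ and an explicit list of further constraints.*

**Proposition 3** [4] *If the incidence graph of a family of subsets of a nonempty finite set has no long hole, then there is a nest point: an element such that the sets containing it form a chain under inclusion.*

## 3 THE CONFLICT GRAPH

In this section all rows are terms. Call a closed walk of $G$ odd if it traverses negative edges an odd number of times. Equivalently, it passes an odd number of times through a variable between two terms that conflict on that variable.

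**Proposition 4** *If the graph $G$ of a family of terms has no odd long hole, then the conflict graph $\Gamma$ is perfect.*

**Proof.**

1. We use the following fact three times.

*Claim 1. If an induced subgraph $H$ of $G$ has an odd closed walk, then two terms of $H$ agree on one variable of $H$ and conflict on another.*

Take a shortest odd closed walk of $H$. A repeated vertex or a chord would split it into two shorter closed walks, one of them odd. So it is a hole, and by hypothesis its length is 4. This proves the claim.

2. Suppose $\Gamma$ has a chordless cycle of odd length at least 5. For each of its edges, choose a variable on which the two ends conflict. The terms of the cycle and the chosen variables carry an odd closed walk. By Claim 1, two adjacent terms of the cycle contain the same literal of a chosen variable. The opposite literal occurs in a third term of the cycle, which conflicts with both. The cycle therefore contains a triangle, a contradiction.

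3. Suppose the complement of $\Gamma$ has a chordless cycle of odd length $r\ge5$. The 5-cycle is self-complementary, so $r\ge7$. We then have terms $T_0,\dots,T_{r-1}$, indexed modulo $r$, such that two distinct terms conflict exactly when they are not consecutive. Discard every variable that does not occur with both signs in these terms. The conflicts are unchanged.

*Claim 2. Consecutive terms have no variable in common.*

Otherwise some variable $u$ occurs with the same sign in a maximal string $T_i,\dots,T_j$ of consecutive terms, with $j>i$. Neither $T_{i-1}$ nor $T_{j+1}$ contains $u$: the same sign is excluded by maximality, and the opposite sign would create a conflict between consecutive terms. The opposite sign does occur in some term, which must lie outside $T_{i-1},\dots,T_{j+1}$. Hence the terms $T_{i-1},\dots,T_{j+1}$ are distinct, and two of them conflict exactly when their indices differ by at least 2.

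Choose variables $p,q,v$ on which the pairs $(T_i,T_{j+1})$, $(T_{j+1},T_{i-1})$, $(T_{i-1},T_j)$ respectively conflict. The closed walk

$$T_i,\ p,\ T_{j+1},\ q,\ T_{i-1},\ v,\ T_j,\ u,\ T_i$$

is odd. Apply Claim 1 to the subgraph induced by its vertices. Any three of the four terms include a consecutive pair, so the four terms contain no triangle of $\Gamma$. As in part 2, two conflicting terms among them cannot agree on $p$, $q$ or $v$. The two terms given by Claim 1 therefore agree on $u$. Thus they are $T_i$ and $T_j$, and they conflict on a variable $d\in\{p,q,v\}$.

The variable $d$ occurs in $T_{i-1}$ or in $T_{j+1}$. By symmetry, assume it occurs in $T_{i-1}$, necessarily with the same sign as in $T_i$. A variable cannot change sign between consecutive terms, and $d$ has the opposite sign in $T_j$. So there is a first index $s$, with $i<s<j$, such that $T_s$ does not contain $d$.

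The terms $T_{i-1}$ and $T_s$ conflict on some variable $w$. For the same reason, some $T_t$ with $i\le t<s$ does not contain $w$. This term contains both $u$ and $d$. Consider the cycle

$$T_{i-1},\ w,\ T_s,\ u,\ T_t,\ d,\ T_{i-1}.$$

It has no chord, since $T_{i-1}$ avoids $u$, $T_s$ avoids $d$, and $T_t$ avoids $w$. Its terms conflict on $w$ and agree on $u$ and on $d$. It is an odd long hole, and this contradiction proves Claim 2.

4. The terms $T_0,T_2,T_4$ conflict pairwise. Together with one conflict variable for each pair, they carry an odd closed walk. By Claim 1, two of them, say $T_i$ and $T_j$, agree on a variable $u$.

Since $r\ge7$, one of the two arcs between $T_i$ and $T_j$ has at least three interior terms. Let $T_{i'}$ and $T_{j'}$ be the terms of that arc next to $T_i$ and $T_j$, respectively. Choose conflict variables $p,q,v$ for the pairs $(T_i,T_{j'})$, $(T_{j'},T_{i'})$, $(T_{i'},T_j)$. By Claim 2, every variable occurs in at most one of $T_i,T_{i'}$ and in at most one of $T_j,T_{j'}$. Hence

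$$T_i,\ p,\ T_{j'},\ q,\ T_{i'},\ v,\ T_j,\ u,\ T_i$$

is a hole of length 8. It has three conflicts, so it is odd, a contradiction.

Proposition 1 now shows that $\Gamma$ is perfect. □

One consequence is a min-max relation. Under (A), the least number of 0-1 points needed to make every term true at least once equals the largest number of pairwise conflicting terms.

## 4 THE REDUCTION STEPS

We first absorb the constraints into the objective. Let $M=1+\sum|a_i|+\sum b_T+\sum c_C$. For a constraint row $C$, put $\sigma=\sum_{\ell\in C}\ell$ and $\pi=\prod_{\ell\in C}\bar\ell$. Subtract from $F$ the penalty

$$M(\sigma-1+\pi),\qquad M\pi,\qquad\text{or}\qquad M(\sigma-1+2\pi),\tag{3}$$

according as $C$ is a packing, covering or partitioning row. The penalty is zero when the constraint holds, and at least $M$ otherwise. A maximizer of the new function therefore solves Q, unless it violates a constraint, in which case Q is infeasible. The graph $G$ is unchanged. From now on there are no constraints, and all clauses belong to $\mathcal N$.

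### 4.1 Replacing a clause by its blocks

Let a clause $C$ be partitioned into nonempty *blocks*, each regarded as a clause. Write $s_C(x)$ for the number of its blocks that are true at $x$. For $0\le\alpha\le c_C$ we have

$$-c_C\prod_{\ell\in C}\bar\ell\ \le\ \alpha\,(s_C(x)-1).\tag{4}$$

Let $F_\alpha$ be obtained from $F$ by replacing the left side of (4) with the right side. Up to a constant, $F_\alpha$ has the form (1), with $C$ replaced by its blocks, each of weight $\alpha$. When $\alpha=0$ the blocks are omitted.

The next proof removes one row at a time and exchanges parts of two solutions, in the spirit of the classical arguments for balanced matrices [1, 15]. It makes no assumption on the holes that avoid $C$.

**Proposition 5** *Suppose that, on every odd hole through $C$, the two neighbors of $C$ lie in the same block. Then $\max F_\alpha=\max F$ for some $\alpha\in[0,c_C]$.*

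**Proof.**

1. The function $\alpha\mapsto\max_xF_\alpha(x)$ is convex and piecewise linear. Let $\alpha$ minimize it on $[0,c_C]$. By (4), it suffices to find a maximizer of $F_\alpha$ at which (4) is an equality.

If $\alpha<c_C$, the right derivative is nonnegative, so some maximizer has $s_C\ge1$. If $\alpha>0$, the left derivative is nonpositive, so some maximizer has $s_C\le1$. This settles the cases $\alpha=0$ and $\alpha=c_C$. In the remaining case we may assume that there are maximizers $x,x'$ with $s_C(x)=0$ and $s_C(x')\ge2$. We construct one with $s_C=1$.

2. Complement variables so that $x=0$. All literals of $C$ are then uncomplemented. Write $x'=\chi_D$, the incidence vector of a set $D$ of variables. For $Z\subseteq D$, compare the pair $(\chi_Z,\chi_{D\setminus Z})$ with the pair $(0,\chi_D)$. The linear part of $F_\alpha$ has the same sum on both pairs. Say that $Z$ *spoils* a row of $F_\alpha$ if that row contributes a smaller sum on the first pair.

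A row with no variable in $D$ is never spoiled. If a row has a variable in $D$, its product in (1) equals 1 at no more than one point of either pair. There are thus only two ways to be spoiled.

- A spoiled term is true at $0$ or at $\chi_D$, and false at both new points. Its literals on $D$ all have the same sign, and it has variables both in $Z$ and in $D\setminus Z$.
- A spoiled clause is true at $0$ and at $\chi_D$, and false at one of the new points. Its literals outside $D$ are false, and it has both signs on $D$. Its variables of one sign lie in $Z$, and those of the other sign lie in $D\setminus Z$.

In either case, a passage through the spoiled row from $Z$ to $D\setminus Z$ contributes an even amount to the count defining odd cycles. The blocks of $C$ are false at $0$, so they are never spoiled.

3. Start with $Z=\{u\}$, where $u\in D$ is a variable of $C$. While $Z$ spoils some row $R$, record the pair $(R,Z)$ and add to $Z$ one variable of $R$ from $D\setminus Z$. The process ends with a set $Z^*$ that spoils no row. Then

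$$F_\alpha(\chi_{Z^*})+F_\alpha(\chi_{D\setminus Z^*})\ge F_\alpha(0)+F_\alpha(\chi_D),$$

so $\chi_{Z^*}$ is a maximizer. It remains to prove that $Z^*$ meets only one block of $C$.

For each record $(R,Z)$, draw an arc from every variable of $R$ in $Z$ to every variable of $R$ in $D\setminus Z$. Every element of $Z^*$ is reachable from $u$. Suppose $Z^*$ meets two blocks, and take a shortest directed path $z_0,\dots,z_m$ whose ends lie in different blocks of $C$. By minimality, no interior vertex of the path is a variable of $C$.

Let $(R_i,Z_i)$ be a record giving the arc from $z_{i-1}$ to $z_i$. The recorded sets form a chain, and $z_i\in Z_{i+1}\setminus Z_i$ for $1\le i<m$. Hence $Z_1\subset\dots\subset Z_m$, and $z_j\in Z_i$ exactly when $j<i$. If $R_i$ contained $z_j$ with $j>i$, there would be an arc from $z_{i-1}$ to $z_j$. If it contained $z_j$ with $j<i-1$, there would be an arc from $z_j$ to $z_i$. Either arc would shorten the path.

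It follows that $C,z_0,R_1,z_1,\dots,R_m,z_m,C$ is a hole of $G$. Each $R_i$ contributes an even amount to its count, and $C$ contributes 1. This is an odd hole on which the neighbors of $C$ lie in different blocks, contrary to the hypothesis. □

### 4.2 Replacing a block by terms

A clause $K=\{\ell_1,\dots,\ell_k\}$ can be expanded according to its first true literal:

$$1-\prod_{j=1}^k\bar\ell_j\ =\ \sum_{j=1}^k\bar\ell_1\cdots\bar\ell_{j-1}\,\ell_j .\tag{5}$$

The order of the literals must be chosen so that no long hole appears. Repeated deletion of nest points, which also underlies the formulation in [11], provides such an order.

**Proposition 6** *Suppose no long hole has two variables in the clause $K$. Then one can order its literals in polynomial time so that replacing $K$ by the $k$ terms of* (5) *leaves the set of long holes unchanged.*

**Proof.** Let $R$ be a row with variable set $X$, where $|X|\ge2$ and no long hole has two variables in $X$. The intersections of the rows with $X$ have no long hole. By Proposition 3 they have a nest point $v$, which can be found by inspection. We show that adding a row $R'$ with variable set $X\setminus\{v\}$ creates no long hole.

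Suppose a long hole passes through $R'$, with neighbors $p$ and $q$. It has no other variable in $X\setminus\{v\}$. It does not use $R$, since $R$ also contains $p$ and $q$.

If $v$ is not on the hole, replacing $R'$ by $R$ gives a long hole with two variables in $X$, which is impossible.

If $v$ is on the hole, the rest of the hole consists of a path from $p$ to $v$ and a path from $v$ to $q$. Each path forms with $R$ a hole having two variables in $X$, which must be a 4-cycle. So one row contains $p,v$ but not $q$, and another contains $v,q$ but not $p$. This contradicts the choice of $v$.

Apply this step to $K$, then to the new row, and so on until one variable remains. Number the literals in the reverse order of deletion. The variable sets obtained are those of the terms in (5). The row $K$ lies on no long hole, so exchanging it for the last term of (5), which has the same variables, changes no long hole either. □

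## 5 THE OPTIMIZATION ALGORITHM

Suppose every clause is partitioned into blocks. Let $G^*$ be obtained from $G$ by adding every block as a new clause. Let $G_0$ be obtained from $G^*$ by deleting the original clauses. The partitions are *admissible* if:

(i) whenever a clause lies on an odd 4-cycle of $G$, the two variables of the cycle lie in one of its blocks;

(ii) $G^*$ has no odd long hole;

(iii) no long hole of $G_0$ has two variables in one block.

Given admissible partitions, we proceed as follows.

**CONFLICT GRAPH ALGORITHM**

**Step 1.** Absorb the constraints into $F$ by (3).

**Step 2.** Working in $G_0$, expand the blocks one after another by Proposition 6. Let $\mathcal T_C$ be the family of terms obtained from the blocks of $C$.

**Step 3.** Form the conflict graph $\Gamma$ of the terms in $\mathcal T$, the terms in all $\mathcal T_C$, and $2n$ further terms $\{x_i\}$, $\{\bar x_i\}$. Repeated terms remain separate vertices. Compute the value of the linear program

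$$\begin{aligned}
\max\quad&\sum_i a_iy_{x_i}+\sum_{T\in\mathcal T}b_Ty_T-\sum_{C\in\mathcal N}c_Cu_C\\
\text{s.t.}\quad&y\in\mathrm{STAB}(\Gamma),\qquad y_{x_i}+y_{\bar x_i}=1\quad(1\le i\le n),\\
&u_C+\sum_{T\in\mathcal T_C}y_T\ge1,\qquad u_C\ge0\quad(C\in\mathcal N).
\end{aligned}\tag{6}$$

**Step 4.** For $i=1,\dots,n$, decrease $a_i$ by 1 and solve (6) again. If the value is unchanged, keep the decrease and set $x_i=0$. Otherwise undo it and set $x_i=1$. Return $x$ if it satisfies (2), and report infeasibility if it does not.

**Example 1.** Consider

$$F=x_2\bar x_3\bar x_4+x_1x_3\bar x_4+\bar x_1x_2x_4+\bar x_1\bar x_2x_3 .$$

The graph $G$ is the cube. It has four long holes, each with exactly two conflicts, so (A) holds. It also has odd 4-cycles. The four terms conflict pairwise, and (6) gives the correct value 1.

Local linear relaxations fail on this function. On each of the four triples of variables, take the uniform distribution on the three points listed below.

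| Variables | Points |
|---|---|
| $x_2x_3x_4$ | 100, 010, 111 |
| $x_1x_3x_4$ | 110, 000, 011 |
| $x_1x_2x_4$ | 011, 110, 000 |
| $x_1x_2x_3$ | 001, 010, 111 |

These distributions have the same marginals on every shared pair of variables, and each term has probability $1/3$. So the complete edge relaxation of [13] has value at least $4/3$. That relaxation implies the standard linearization and the flower and running intersection inequalities.

**Example 2.** Given a partial order, associate with each element $v$ the term $T_v=x_v\prod_{u<v}\bar x_u$. Maximizing a positive combination of these terms is the maximum weight antichain problem. If a hole passes from $T_v$ through $x_v$ to $T_w$, then $v<w$, and $T_w$ contains the other neighbor of $T_v$ on the hole. The hole is then a 4-cycle. Thus long holes have no conflicts, and (A) holds for every partial order. Long holes can be arbitrarily long here, and every chain of three elements gives an odd 4-cycle.

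**Proposition 7** *Given admissible partitions of the clauses, the algorithm solves Q in polynomial time.*

**Proof.**

1. By (iii), Proposition 6 applies to each block. It continues to apply as blocks are expanded, because the set of long holes does not change. By (ii), the resulting family of terms has no odd long hole. The additional one-literal terms lie on no cycle. Hence $\Gamma$ is perfect by Proposition 4. It has $|\mathcal T|+\sum_C|C|+2n$ vertices, so (6) is solvable in polynomial time by Proposition 2.

2. We claim that there are numbers $\alpha_C\in[0,c_C]$ such that

$$\Phi(x)=\sum_i a_ix_i+\sum_{T\in\mathcal T}b_T\prod_{\ell\in T}\ell+\sum_{C\in\mathcal N}\alpha_C\,(s_C(x)-1)$$

has the same maximum as $F$. Apply Proposition 5 to the original clauses one at a time. The graph at each stage is an induced subgraph of $G^*$. By (ii), an odd hole through the next clause $C$ is a 4-cycle. Its other row is either a row of $G$, or a block of a clause $C'$ treated earlier. In the second case, $C'$ forms an odd 4-cycle with $C$ on the same two variables. In both cases (i) puts these variables in one block of $C$. So Proposition 5 applies at every stage, and the claim follows.

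3. We show that the value of (6) is $\max F$. For a 0-1 point $x$, let $y$ indicate the true terms, and let $u_C$ indicate that $C$ is false. By (5), $\sum_{T\in\mathcal T_C}y_T=s_C(x)$. So $(y,u)$ is feasible and has value $F(x)$.

Conversely, every feasible $(y,u)$ satisfies

$$-c_Cu_C\ \le\ -\alpha_Cu_C\ \le\ \alpha_C\Big(\sum_{T\in\mathcal T_C}y_T-1\Big).$$

Its value is therefore at most

$$L(y)=\sum_i a_iy_{x_i}+\sum_{T\in\mathcal T}b_Ty_T+\sum_{C\in\mathcal N}\alpha_C\Big(\sum_{T\in\mathcal T_C}y_T-1\Big).$$

The equations $y_{x_i}+y_{\bar x_i}=1$ define a face of $\mathrm{STAB}(\Gamma)$. A vertex of this face specifies a 0-1 point $x$, together with some of the terms true at $x$. Since all $b_T$ and $\alpha_C$ are nonnegative, such a vertex has $L(y)\le\Phi(x)\le\max F$. This proves the reverse inequality.

4. Changing the linear coefficients does not affect admissibility, so every program in Step 4 returns the maximum of the current function. If decreasing $a_i$ leaves the maximum unchanged, the new maximizers are exactly the old ones with $x_i=0$. Otherwise all old maximizers have $x_i=1$. The final point therefore maximizes the function produced by Step 1. By the choice of $M$, it solves Q or shows that Q is infeasible. □

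**Proof of the Theorem.** Assume (A) and (B). Split each clause lying on no odd 4-cycle into single literals, and leave every other clause as one block. These partitions can be found in polynomial time, and they satisfy (i). The graph $G^*$ differs from $G$ only by rows of degree one and by copies of existing rows. A long hole cannot use both a row and its copy, so (ii) follows from (A). Apart from rows of degree one, $G_0$ is $G^-$, so (iii) is (B). Proposition 7 applies.

Finally, assume (A) and suppose that every clause has at most two literals. After Step 1, the one-literal clauses are linear. Each two-literal clause can be turned into a term by the identity $-\bar\ell\,\bar\ell'=\bar\ell\,\ell'-\bar\ell$. On any cycle through this row, the change reverses the sign of one edge and removes one clause, so the parity of every cycle is preserved. No clause remains, and (B) is vacuous. □
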